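# Competitive Allocation of Replicated Data and Operations in Distributed Database Systems

Claude

*Autonomous unpublished manuscript*

The joint allocation of the fragments of a database and the operations of its queries to the sites of a network is studied for workloads that are not known in advance. It is assumed that fragments may be replicated, that the new values of an update come from the site of its user, that only data transmission is charged, and that data may be moved between the arrival and the execution of a transaction.

For tree networks and one processing schedule per query, a deterministic algorithm is given that puts on every link at most five times the load of any strategy that knows the future, however many fragments and operations a schedule contains. If a query may choose among $p$ schedules, the total transmission cost on a tree is within a factor $4p+1$ of optimal, and no deterministic online algorithm achieves a smaller factor. On arbitrary networks with $k$ sites a randomized algorithm achieves $O(p\log k)$, and a matching lower bound holds on some networks. For queries on at most $d$ fragments, $p$ can be replaced by $d^2$ in the upper bounds, with the query optimizer used only as a subroutine.

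For a fixed workload the same methods yield a decentralized algorithm. On trees and uniform networks its guarantee, as a function of $p$, is within a constant factor of the best that a centralized polynomial-time algorithm can give, unless P = NP.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; H.2.4 [**Database Management**]: Systems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Competitive analysis, data allocation, network flow, query optimization, replication

## 1. INTRODUCTION

A distributed database spends much of its communication on queries that combine data from different sites. Extra copies make such queries cheaper and updates more expensive. For files that are read one at a time this trade-off is well understood. In a database, however, the worth of a copy depends on where the other operands of a join are stored.

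Apers [1] formulated this as the *data and operation allocation problem* and pointed out three difficulties. First, the problem is circular: the best allocation depends on the processing schedules of the queries, and the best schedules depend on the allocation. Second, the workload has to be known, and a change in it may displace fragments that the new queries do not even access. Third, decentralized decisions may be more expensive than centralized ones.

We show that replication allows all three difficulties to be handled with provable guarantees. Our assumptions are that the new values of an update come from its user, that storage, processing, and control messages are free, and that data may be moved just before a transaction is executed. The algorithms know nothing about later transactions and move only fragments accessed by the current one. They are compared with a strategy that knows all transactions and may reallocate at any time.

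The table gives the ratios obtained for total transmission cost. The number of sites is $k$, and no ratio depends on the size of the database.

| Network | At most $p$ schedules per query | At most $d$ fragments per query | Lower bounds |
|---|---|---|---|
| Tree (deterministic) | $4p+1$ | $2d^2+1$ | $4p+1$ on every tree; $\lfloor d/2\rfloor^2$ on a star |
| Uniform (deterministic) | $8p+2$ | $4d^2+2$ | $4p+1$; $\lfloor d/2\rfloor^2$ if $k>d/2$ |
| Arbitrary (randomized) | $O(p\log k)$ | $O(d^2\log k)$ | $\Omega(p\log k)$ on some networks |

Thus, with one schedule per query, arbitrarily complex queries have the same order of competitive ratio as reads of a single file. On a tree the factor 5 even holds for each link separately. To obtain it, every link solves a flow problem of its own to decide which fragments should cross it. Arbitrary maximum flows can lead to decisions that contradict each other. The main step is to show that flows chosen by a least-squares rule always fit together into one allocation and one placement of the operations.

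Section 2 reviews earlier work and Section 3 defines the problem. Section 4 reduces it to the treatment of a single query. Static schedules are handled in Section 5 and dynamic schedules in Section 6. Section 7 contains the lower bounds, and Section 8 compares decentralized and centralized allocation for a fixed workload.

## 2. PREVIOUS RESEARCH ON FILE AND DATA ALLOCATION

The allocation of copies of one file under known access frequencies was modeled by Casey [6]. Black and Sleator [5] and Bartal, Fiat, and Rabani [4] began its competitive analysis. The best deterministic ratio is 3 on uniform networks [4] and on trees [16], and the worst-case ratio on arbitrary networks is $\Theta(\log k)$ [2, 4]. In [16, 17] a tree is treated link by link. Our counters and our handling of updates adapt that approach. In all of this work a request concerns a single file.

For interacting fragments and a known workload, Apers [1] gave branch-and-bound methods and a heuristic that is optimal on a special class of instances. With static schedules on a uniform network, the problem is a case of submodular multiway partition and can be approximated within a factor 2 [9]. Placement under storage limits is reduced to graph partitioning in [12].

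Taylor [21] studied online migration of unreplicated objects that communicate in pairs, and found a tight ratio equal to the number of objects. Malik et al. [18] use vertex covers and flows to choose online between shipping queries and shipping updates, for one cache and one repository. We know of no earlier competitive guarantee for replication together with the placement of operations and the choice of schedules.

The closest technique is the covering algorithm of Koufogiannakis and Young [15], which extends [3]. It raises all variables of an unsatisfied constraint at equal cost, and its ratio is the number of variables in a constraint. We use this principle in Section 6. Applied to the fragments of a schedule, it would give a ratio that grows with their number, which Section 5 avoids.

The flows of Section 5 are a variant of the lexicographically optimal flows and bases of Megiddo [19] and Fujishige [11]. Placement by nested minimum cuts goes back to Picard and Ratliff [20]. Our randomized lower bound combines the graphs of Imase and Waxman [14] with a long-code construction of the kind used in [7]. A randomly shrinking family of candidate solutions is also used by Doron-Arad and Naor [8] for online set cover.

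## 3. ALLOCATION PROBLEM WITH REPLICATION

### 3.1 Allocations and Transactions

A *network* is a connected graph on $k\ge2$ sites whose links $e$ have positive lengths $\ell_e$. It is *uniform*, as in [1], if it is complete and all lengths are 1. To send a volume $w$ among a set of sites, one chooses a tree of links connecting them, and each of these links receives *load* $w$. The *total transmission cost* is the sum over all links of length times load.

Each fragment $v$ has a size $D_v>0$. An *allocation* $B$ gives it a nonempty set $B_v$ of sites that hold a copy.

An *update* $(v,z,w)$ sends volume $w$ from site $z$ to all copies of $v$. An update of several fragments is a sequence of these. If the changes must first be computed from the database, we treat this as a query followed by updates, as in the experiments of [1].

A *schedule* consists of finitely many *operations* and *transmissions*. A transmission $f$ is a set of operations, namely a producer and its consumers, with a volume $w_f\ge0$. Allowing several consumers covers the forking graphs of [1]. One operation represents the *user*. Some of the others are *scans*, each of one fragment; a fragment may have several scans.

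A *query* $q$ consists of a site $r$ and a finite nonempty set of schedules. An *execution* under $B$ selects a schedule, places the user at $r$, each scan of $v$ in $B_v$, and all other operations anywhere, and then carries out the transmissions. The least cost of an execution is $\mathrm{cost}(q,B)$. Volumes are known when the query arrives and do not depend on the placement. Intermediate results are not kept.

We speak of *static schedules* if every query has one schedule, and of *dynamic schedules* otherwise.

*Example 1.* A user at site $a$ joins fragment $u$, stored at $a$, with fragment $v$, stored at site $b$. The scans of $u$ and $v$ send 50 and 40 units to the join, which sends 5 units to the user. On a unit link the query costs 40. A copy of $u$ at $b$ reduces this to 5, but becomes worthless once $v$ has a copy at $a$. A semijoin program would be a second schedule of the same query.

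### 3.2 Online Allocation

Every fragment starts with one copy, at its *home*. Transactions arrive one at a time. After seeing a transaction and before executing it, a strategy may copy fragments across links, which causes load $D_v$ for fragment $v$. It may also delete, at no cost, any copy except the last.

An online algorithm is *$c$-competitive* if, on every sequence, its expected cost is at most $c$ times the least cost of any strategy, plus a constant independent of the sequence. The sequence is fixed before the algorithm makes its random choices. Our upper bounds hold with additive constant zero, and our lower bounds allow any constant.

## 4. REPRESENTATION AND COST OF ALLOCATIONS ON A TREE

From here through Subsection 6.2 the network is a tree. We first represent allocations by counters, and then state what is needed from the treatment of a query. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

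### 4.1 Counters

Removing a link divides the sites into its two *sides*. The complement of a side $H$ is $\bar H$. A *counter system* $s$ assigns a number $s_v(H)$ to every fragment and side, such that

$$s_v(\bar H)=-s_v(H),\qquad s_v(H)\le s_v(H')\ \text{ whenever } H\subseteq H'. \tag{1}$$

Given the first condition, the second says that $s_v(H)+s_v(H')\le0$ for disjoint sides. Informally, a negative counter is the traffic that $H$ must still account for before it is entitled to a copy.

The *core* $C_v(s)$ is the intersection of the sides with $s_v(H)>0$. An intersection of no sides is the set of all sites.

LEMMA 1. *The core $C_v(s)$ is a nonempty subtree. It meets a side $H$ if and only if $s_v(H)\ge0$.*

PROOF. Let $s_v(H)\ge0$. By (1), $H$ and the sides with positive counter intersect pairwise. Pairwise intersecting subtrees of a tree have a common site, so the core meets $H$. If $s_v(H)<0$, the core lies in $\bar H$. □

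Hence the cores form an allocation $C(s)$.

### 4.2 Steps

To compare counters with another allocation $B$ we use the potential

$$\Psi_e(s,B)=\sum_v\ \sum_{\substack{H\text{ a side of }e\\ B_v\cap H\ne\emptyset}}s_v(H)^-,\qquad \Psi=\sum_e\ell_e\Psi_e .$$

A counter system $s'$ is a *contraction* of $s$ if every $s'_v(H)$ lies between 0 and $s_v(H)$, inclusive. A contraction can only enlarge the cores and decrease the potential. Its *movement* on link $e$ is $m_e=\sum_v|s_v(H)-s'_v(H)|$, where $H$ is either side of $e$.

A *$\kappa$-step* takes $s$ and a query $q$. It produces a contraction $s'$, an execution of $q$ under $C(s')$, and a number $\delta\ge0$ such that

(a) the execution costs at most $\delta$;

(b) $\sum_e\ell_em_e\le\kappa\delta$;

(c) $\delta\le\mathrm{cost}(q,B)+\Psi(s,B)-\Psi(s',B)$ for every allocation $B$.

The step is *linkwise* if $\delta=\sum_e\ell_e\delta_e$ and the three conditions hold on each link. This means that the execution has load at most $\delta_e$ on $e$, that $m_e\le\kappa\delta_e$, and that every execution under any $B$ has load at least $\delta_e-\Psi_e(s,B)+\Psi_e(s',B)$ on $e$.

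### 4.3 Algorithm *link_allocation*

Storing only the cores would cause copies to be made and dropped too often. The algorithm therefore uses marks to retain a copy until its counter has returned to $-D_v$.

```
proc link_allocation:
  s_v(H) := D_v if H contains the home of v, and -D_v otherwise;
  mark H for v if it contains the home of v;
  for each transaction do
    if it is an update (v, z, w)
    then for each side H containing z do
           s_v(H) := min(s_v(H) + w, D_v);
           s_v(complement of H) := -s_v(H)
         od
    else replace s by the result of a step for the query
    fi;
    mark H for v if s_v(H) >= 0; unmark it if s_v(H) = -D_v;
    store v at the sites that lie in no side unmarked for v;
    perform the update, or the execution supplied by the step
  od
```

An update preserves (1), because it adds $w$ or $-w$, with a sign that is monotone in $H$, and then truncates to $[-D_v,D_v]$.

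By induction, a side containing a marked side is marked, and every link has a marked side. Give $H$ the value $1$, $0$, or $-1$ according as only $H$, both sides, or only $\bar H$ is marked. These values satisfy (1), and their core is the set $A_v$ of sites that store $v$. By Lemma 1, $A_v$ is a subtree that meets exactly the marked sides. It contains $C_v(s)$, so the execution supplied by the step is valid.

New copies are sent along the paths leading out of the old subtree, before any deletion. Consequently $v$ is copied across the link of $H$ into $H$ exactly when $H$ becomes marked.

THEOREM 1. *If all queries are handled by $\kappa$-steps, $\kappa\ge1$, then link_allocation is $(2\kappa+1)$-competitive on every tree. If the steps are linkwise, its load on each link is at most $2\kappa+1$ times the load of any strategy on that link.*

PROOF. All totals below are summed over the links with weights $\ell_e$. For the second claim, use weight 1 on one link and weight 0 on the others.

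Let $I$ be the total decrease, and $O$ the total increase, of the numbers $s_v(H)^-$ during the sequence. Since $s_v(H)^-+s_v(\bar H)^-$ starts at its largest value $D_v$, we have $O\le I$. Let $U$ be the part of $I$ due to updates, and let $\Delta$ be the sum of the numbers $\delta$. By (b), $I\le\kappa\Delta+U$.

Queries cost at most $\Delta$, by (a). Each time a side becomes marked, its counter has risen from $-D_v$ to at least 0, so copying costs at most $I$.

Consider an update of volume $w$ from a site in $H$. Suppose that it lowers $s_v(H)^-$ by $i$ and raises $s_v(\bar H)^-$ by $o$, so that $i+o\le w$. If the algorithm sends it across the link, then $\bar H$ is still marked. In that case no truncation took place and $i+o=w$. Updates therefore cost at most $U+O$, and the total cost is at most

$$\Delta+I+U+O\le(2\kappa+1)\Delta+3U\le(2\kappa+1)(\Delta+U).$$

It remains to show that every strategy pays at least $\Delta+U$. Let $B$ be its current allocation, and let it reallocate before the counters change. The potential $\Psi(s,B)$ starts at 0 and is never negative. We check that in every event the increase of $\Delta+U+\Psi$ is at most the cost to the strategy.

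Copying $v$ across $e$ raises $\Psi_e$ by at most $D_v$ and leaves the other links unaffected. Deleting a copy does not raise $\Psi$. For a query the claim is (c). For the update above there are two cases on each link. If $B_v$ meets $\bar H$, the strategy has load $w$, and $U+\Psi$ rises by at most $i+o\le w$. Otherwise $B_v\subseteq H$, and $U$ rises by $i$ while $\Psi$ falls by $i$. □

## 5. DATA ALLOCATION USING STATIC SCHEDULES

We now construct a linkwise 2-step for a schedule of any size. Subsection 5.1 establishes the property of flows that keeps different links consistent.

### 5.1 Balanced Flows

Consider a directed graph with capacities in $[0,\infty]$ and a real *supply* $b(x)$ at each node. A *flow* assigns to each arc a nonnegative number not exceeding its capacity. Its *remainder* $b'(x)$ is $b(x)$ minus the net outflow of $x$. The flow is *admissible* if every $b'(x)$ lies between 0 and $b(x)$. An admissible flow is *balanced* if it minimizes $\sum_x b'(x)^2$.

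The admissible remainders form a nonempty bounded polyhedron. Thus balanced flows exist, and they all have the same remainder.

The *value* of an admissible flow is $F=\sum_x(b^+-b'^+)(x)=\sum_x(b^--b'^-)(x)$. For a node set $X$, let $\mathrm{cap}(X)$ be the capacity of the arcs leaving it, and let $\mathrm{net}(X)=b(X)-b'(X)$ be its net outflow. Then $\mathrm{net}(X)\le\mathrm{cap}(X)$, and

$$F=\mathrm{net}(X)+\sum_{x\notin X}(b^+-b'^+)(x)+\sum_{x\in X}(b^--b'^-)(x). \tag{2}$$

For a balanced flow, let $X(b)$ be the set of nodes reachable in the residual graph from a node with positive remainder.

LEMMA 2. *(i) The set $X(b)$ contains no node with negative remainder, and $\mathrm{cap}(X(b))\le F$. It is the smallest minimizer of $\mathrm{cap}(X)-b(X)$, and so does not depend on the choice of balanced flow.*

*(ii) If supplies satisfy $b\le c$ at every node, then their balanced remainders satisfy $b'\le c'$, and $X(b)\subseteq X(c)$.*

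PROOF. (i) A small augmentation along a residual path from a positive to a negative remainder would be admissible and would reduce the sum of squares. So no such path exists. No residual arc leaves $X(b)$, hence $\mathrm{cap}(X(b))=\mathrm{net}(X(b))$, which is at most $F$ by (2). For every $X$,

$$\mathrm{cap}(X)-b(X)=\mathrm{cap}(X)-\mathrm{net}(X)-b'(X)\ge-\sum_x b'(x)^+ .$$

Equality holds exactly when no residual arc leaves $X$, and $X$ contains all positive and no negative remainders. The smallest such set is $X(b)$.

(ii) Let $\varphi$ and $\psi$ be balanced for $b$ and $c$, and suppose that $b'(x)>c'(x)$. The net outflow of $\psi-\varphi$ is $(c-b)+(b'-c')$, which is positive at $x$. By flow decomposition there is a path from $x$ to a node $y$ at which it is negative, with $\psi>\varphi$ on forward arcs and $\psi<\varphi$ on backward arcs. With $g=c(y)-b(y)\ge0$ we have

$$\min(b(x),0)\le c'(x)<b'(x)\le c(x)^+,$$
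$$\min(c(y),0)\le b'(y)+g<c'(y)\le b(y)^++g .$$

Hence $b'(x)$ and $c'(y)$ can be slightly lowered, and $b'(y)$ and $c'(x)$ slightly raised, without violating admissibility. A small amount of flow along the path can therefore be added to $\varphi$, and it can also be removed from $\psi$. Optimality of $\varphi$ gives $b'(x)\le b'(y)$, and optimality of $\psi$ gives $c'(y)\le c'(x)$. Then

$$b'(x)\le b'(y)<c'(y)\le c'(x)<b'(x),$$

a contradiction.

Finally let $X=X(b)$ and $Y=X(c)$. Since cap is submodular and $b\le c$,

$$(\mathrm{cap}-b)(X\cap Y)+(\mathrm{cap}-c)(X\cup Y)\le(\mathrm{cap}-b)(X)+(\mathrm{cap}-c)(Y).$$

So $X\cap Y$ also minimizes $\mathrm{cap}-b$, and $X\subseteq Y$ by (i). □

### 5.2 Algorithm *flow_step*

The *flow graph* of a schedule has a node for each operation, together with the following nodes and arcs.

(1) Each transmission $f$ has nodes $f^{\rm in}$ and $f^{\rm out}$ and an arc $f^{\rm in}\to f^{\rm out}$ of capacity $w_f$. For every operation $x\in f$ there are arcs $x\to f^{\rm in}$ and $f^{\rm out}\to x$ of infinite capacity.

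(2) Each scanned fragment $v$ has nodes $v^{\rm in}$ and $v^{\rm out}$. For every scan $x$ of $v$ there are arcs $x\to v^{\rm in}$ and $v^{\rm out}\to x$ of infinite capacity.

Fix a number $M$ that exceeds $\sum_v|s_v(H)|$ for all $H$, where the sum is over the scanned fragments. In *link_allocation*, $1+\sum_vD_v$ will do. For a side $H$ define supplies

$$b_H(v^{\rm out})=s_v(H)^+,\qquad b_H(v^{\rm in})=-s_v(H)^- .$$

The user has supply $M$ if $r\in H$ and $-M$ otherwise. All other supplies are 0.

Algorithm *flow_step* computes a balanced flow for each $b_H$ and puts

$$s'_v(H)=b'_H(v^{\rm out})+b'_H(v^{\rm in}).$$

The counters of fragments that are not scanned stay unchanged. The number $\delta_e$ is the value of the flow for either side of $e$. An operation $x$ is placed at the site nearest to $r$ in the intersection of the sides in

$$\mathcal H_x=\{H: x\in X(b_H)\}.$$

Note that a link needs only the query and its own counters to compute its flow.

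*Example 2.* In Example 1 let $D_u=100$, $D_v=60$, and $H=\{a\}$. The counters of $u$ and $v$ start at $100$ and $-60$. The flow has value 40, of which 5 comes from the user and 35 from $u$. The counters become $65$ and $-20$, and the join runs at $a$ with load 40. If the query is repeated, the counters become $50$ and $0$. Fragment $v$ is then copied to $a$, and the query is executed locally.

THEOREM 2. *Algorithm flow_step is a linkwise 2-step. Hence, on a tree with static schedules, link_allocation puts on each link at most 5 times the load of any strategy.*

PROOF. We first show that $s'$ is a counter system. If $H\subseteq H'$, then $b_H\le b_{H'}$, and Lemma 2(ii) gives $s'_v(H)\le s'_v(H')$. Reversing all arcs and exchanging the superscripts "in" and "out" maps the flow graph to itself. This *mirror map* turns a balanced flow for $b_H$ into one for $b_{\bar H}$, with the same value and with negated remainders at corresponding nodes. Thus $s'_v(\bar H)=-s'_v(H)$, and $\delta_e$ is well defined.

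By admissibility $s'$ is a contraction. The positive supplies shrink by $\delta_e$ in total, and so do the negative ones. Hence $m_e\le2\delta_e$, which is (b).

Next we show that the placement is valid. No operation $x$ belongs to both $X(b_H)$ and $X(b_{\bar H})$. Otherwise, in the residual graph for $H$, $x$ would be reachable from a positive remainder and, by the mirror map, would reach a negative one. This contradicts Lemma 2(i). By Lemma 2(ii), a side containing a member of $\mathcal H_x$ is itself a member. It follows that no two members are disjoint, so their intersection is a nonempty subtree.

If $x$ scans $v$ and $s'_v(H)>0$, then $v^{\rm out}$ has positive remainder, and its infinite arc to $x$ gives $H\in\mathcal H_x$. So $x$ is placed in $C_v(s')$. If $r\in H$, the flow has value less than $M$ and the user keeps a positive remainder. So the user lies in every side containing $r$, that is, at $r$.

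To prove (a), let $H$ be the side of $e$ that does not contain $r$. We claim that $x$ is placed in $H$ exactly when $H\in\mathcal H_x$. One direction is immediate. For the other, let $x$ be placed at $z\in H$. The neighbor of $z$ toward $r$ is not in the intersection, so some member of $\mathcal H_x$ contains $z$ but not this neighbor. That member is contained in $H$, and therefore $H\in\mathcal H_x$.

A transmission $f$ thus crosses $e$ only if it has operations both inside and outside $X(b_H)$. No infinite arc leaves this set, so the arc $f^{\rm in}\to f^{\rm out}$ does. The load on $e$ is at most $\mathrm{cap}(X(b_H))\le\delta_e$.

To prove (c), take any execution under any $B$. Let $X$ consist of

- the operations placed in $H$;
- $f^{\rm in}$ if some operation of $f$ is in $H$, and $f^{\rm out}$ if all are;
- $v^{\rm in}$ if $B_v$ meets $H$, and $v^{\rm out}$ if $B_v\subseteq H$.

No infinite arc leaves $X$, and $\mathrm{cap}(X)$ is at most the load of this execution on $e$. Now apply (2). The user contributes to neither sum. The first sum is the decrease of $s_v(\bar H)^-$ over the fragments with $B_v\cap\bar H\ne\emptyset$. The second is the decrease of $s_v(H)^-$ over those with $B_v\cap H\ne\emptyset$. Hence

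$$\delta_e\le\mathrm{cap}(X)+\Psi_e(s,B)-\Psi_e(s',B).$$

The last claim of the theorem follows from Theorem 1. □

Because the bound holds link by link, it also holds for every monotone norm of the loads, such as the largest ratio of load to bandwidth.

## 6. DATA ALLOCATION USING DYNAMIC SCHEDULES

When a query has several schedules, it is not enough to invest in the one that is currently cheapest. Another may become much cheaper after a single copy is made. We give two steps that deal with this, and then discuss other networks and the unit of allocation.

### 6.1 A List of Schedules

The first step makes the same amount of progress for every schedule.

THEOREM 3. *On a tree, a query with at most $p$ schedules has a $2p$-step. Hence link_allocation is $(4p+1)$-competitive for such queries.*

PROOF. Apply *flow_step* to $s$ for each schedule $j$ separately, obtaining $s^j$ and $\delta^j$. Put

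$$\delta=\min_j\delta^j,\qquad \theta_j=\delta/\delta^j,\qquad t^j=(1-\theta_j)s+\theta_js^j,$$

with $0/0=1$. Each $t^j$ is a contraction of $s$. Let $s'_v(H)$ be the number nearest to 0 among the $t^j_v(H)$.

This is their minimum when $s_v(H)\ge0$ and their maximum when $s_v(H)\le0$. Minima and maxima preserve inequalities, and counters of opposite sign remain ordered. So $s'$ satisfies (1) and is a contraction of every $t^j$.

For a schedule with $\delta^j=\delta$ we have $t^j=s^j$. Its execution is therefore valid under $C(s')$, which gives (a). The weighted movement is at most $\sum_j2\theta_j\delta^j\le2p\delta$, which gives (b).

For (c), let $j$ be a best schedule under $B$. No counter changes sign between $s$ and $s^j$, so $\Psi$ is linear on that segment. Hence

$$\Psi(s,B)-\Psi(s',B)\ge\theta_j\big(\Psi(s,B)-\Psi(s^j,B)\big)\ge\theta_j\big(\delta^j-\mathrm{cost}(q,B)\big)\ge\delta-\mathrm{cost}(q,B).\qquad\square$$

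### 6.2 An Arbitrary Query Optimizer

The schedules may be too numerous to list. Suppose that we know only the site $r$ and the at most $d$ fragments that the schedules scan, and that an optimizer returns a cheapest execution under any allocation we supply.

Given the current counters, call a side *essential* if it contains $r$ or the whole core of one of these fragments. For one of these fragments $v$, call the pair $(v,H)$ *active* if $H$ is essential and is a component of the tree with $C_v(s)$ removed.

The components belonging to $v$ are disjoint, and an essential one contains $r$ or the core of another fragment. So there are at most $d^2$ active pairs. If there are none, every core contains $r$ and the query costs 0. The next lemma shows that these few directions are the only ones in which copies can help.

LEMMA 3. *If $B_v\cap H=\emptyset$ for every active pair $(v,H)$, then $\mathrm{cost}(q,C(s))\le\mathrm{cost}(q,B)$.*

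PROOF. Let $K$ be the set of sites that lie in no inessential side. It is a subtree containing $r$. Let $\rho$ map each site to the nearest site of $K$.

We claim that $\rho(B_v)\subseteq C_v(s)$ for each fragment $v$ of the query. Suppose that $z\in B_v$ and that $\rho(z)$ lies in a component $H$ outside the core. Since $H$ meets $K$, it is essential. Thus $(v,H)$ is active and $z\notin H$. The side $\bar H$ contains $C_v(s)$ and is also essential.

Let $a$ be the endpoint in $\bar H$ of the link of $H$. Every side containing $a$ contains $H$ or $\bar H$, so $a\in K$. But the path from $z$ to $\rho(z)$ passes through $a\ne\rho(z)$. This contradicts the definition of $\rho$ and proves the claim.

Applying $\rho$ to the placement of an execution under $B$ therefore gives an execution under $C(s)$. Links outside $K$ carry nothing, and a link inside $K$ separates the same operations as before. □

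Algorithm *growth_step* starts a clock $t$ at 0. As long as $t<\mathrm{cost}(q,C(s))$, it raises $s_v(H)$ at rate $1/\ell_e$ for every active pair, where $e$ is the link of $H$, and lowers $s_v(\bar H)$ equally. When a counter reaches 0, a core grows, and the active pairs and the cost are recomputed. This happens at most $d(k-1)$ times. The stopping time is $\delta$, and the execution is a cheapest one under the final cores.

THEOREM 4. *On a tree, growth_step is a $d^2$-step for a query on at most $d$ fragments, whatever its schedules. Hence link_allocation is $(2d^2+1)$-competitive for such queries.*

PROOF. We first check (1). The counter of an active pair $(v,H)$ is negative and is raised at most to 0. A side $H'\ne\bar H$ disjoint from $H$ misses the site of the core adjacent to $H$, so $s_v(H')\le0$. Hence $s_v(H)+s_v(H')\le0$ is maintained. For two sides of which neither is being raised, the sum does not increase. The result is therefore a contraction.

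Condition (a) is the stopping rule, and (b) follows from the number of active pairs.

For (c), fix $B$. If at every time before $\delta$ some active pair has $B_v\cap H\ne\emptyset$, then $\Psi$ falls at rate at least 1, and so by at least $\delta$. Otherwise Lemma 3 applies at some time before $\delta$. From then on the cost under the cores is at most $\mathrm{cost}(q,B)$, so the clock cannot pass this value, and $\delta\le\mathrm{cost}(q,B)$. □

If the optimizer is only $\beta$-approximate, use the cheapest execution found so far in the stopping rule. The proof then gives (c) with $\beta\,\mathrm{cost}(q,B)$, and the proof of Theorem 1 gives the ratio $\beta(2d^2+1)$.

### 6.3 Other Networks

We use the following result of Fakcharoenphol, Rao, and Talwar [10], with the additional tree nodes removed by the method of Gupta [13]. For every network one can sample, in polynomial time, a weighted tree on the same sites in which no distance is shorter than in the network, and every distance is in expectation at most $\alpha=O(\log k)$ times as long. For a uniform network, a star centered at any site has this property with $\alpha=2$.

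COROLLARY 1. *For queries with at most $p$ schedules there is a deterministic $(8p+2)$-competitive algorithm on uniform networks and a randomized $O(p\log k)$-competitive algorithm on all networks. For queries on at most $d$ fragments the corresponding ratios are $4d^2+2$ and $O(d^2\log k)$.*

PROOF. Run *link_allocation* on the tree, calling the optimizer with tree distances. Carry out each use of a tree link along a shortest path in the network. This does not increase the cost.

Conversely, fix a strategy in the network and replace every link it uses by the corresponding tree path. This gives a strategy on the tree whose expected cost is at most $\alpha$ times as large. Now apply Theorems 3 and 4. □

### 6.4 Unit of Allocation

The bounds in terms of $p$ do not depend on the number of fragments. We may therefore take single tuples as fragments, and so compete with strategies that split relations horizontally in any way.

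This need not mean separate counters for each tuple. Suppose that two tuples have the same size and home, have received the same updates between successive queries, and can be exchanged by a symmetry of every schedule seen so far. Balanced remainders are unique, so by induction the two tuples have the same counters and marks at each query. Such tuples can be stored as one fragment, which is split only when a transaction first distinguishes them.

## 7. OPTIMALITY RESULTS

We show first that the constant of Theorem 3 is exact, and then that the factors $d^2$ and $p\log k$ cannot be avoided. The first proof uses the familiar method of averaging over several offline strategies.

THEOREM 5. *On no network does a deterministic algorithm have a ratio below $4p+1$ for queries with $p$ schedules. This holds already with $2p$ fragments of size 1.*

PROOF. Let $ab$ be a shortest link, and scale its length to 1. Divide the sites into two parts, $\{a\}$ and the rest. Fragments $u_1,\dots,u_p$ have home $a$, and $v_1,\dots,v_p$ have home $b$. A fragment is *abroad* if it has a copy in the part that does not contain its home.

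Only one query is used. In its $j$th schedule, scans of $u_j$ and $v_j$ each send volume $\varepsilon$ to a join, whose result has volume 0. If no fragment is abroad, the adversary issues the query. Otherwise it picks a fragment $x$ that is abroad and issues a *run* of updates to $x$, of volume $\varepsilon$ and from its home, until $x$ is no longer abroad.

Let $V$ be $\varepsilon$ times the number of transactions, and let $N$ be the number of times a fragment goes abroad. Copying costs at least $N$, and there are at most $N$ runs. A transaction costs at least $\varepsilon$ unless it is the last update of a run, or a query just before which a fragment went abroad. The total cost $A$ of the algorithm is therefore at least $N+V-2\varepsilon N$. Since $N\le A$, we obtain $V+N\le(1+2\varepsilon)A$.

Now consider the following $4p+1$ strategies.

(1) One strategy never copies. It pays $\varepsilon$ per query.

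(2) For each fragment $x$, one strategy keeps $x$ at both $a$ and $b$. It pays 1, plus $\varepsilon$ per update of $x$.

(3) For each $x$, one strategy does the same but drops the extra copy during the runs on $x$. It pays at most 1 plus the number of these runs.

Together they pay at most $V+N+4p$. One of them thus pays at most $((1+2\varepsilon)A+4p)/(4p+1)$. Since $A$ grows without bound and $\varepsilon$ is arbitrary, the claim follows. □

The other two bounds use *phases*. A phase begins with one update of every fragment $x$, from its home and of volume $D_x$. In the queries that follow, every scan of $x$ sends volume $D_x$ to one operation that is not a scan.

The *trace* of $x$ consists of its home and the links used in the phase by its update, by later copying of $x$, and by transmissions from its scans. The update reaches all existing copies. The trace is therefore connected and contains every site that receives data from a scan of $x$. The phase costs at least the sum over $x$ of $D_x$ times the length of its trace.

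THEOREM 6. *Let $d\ge2$ and $m=\lfloor d/2\rfloor$. On a uniform network or a unit-length star with more than $m$ sites, no deterministic algorithm has a ratio below $m^2$ for queries on at most $d$ fragments.*

PROOF. Take sites $0,1,\dots,m$, where 0 is the center in the case of a star. Fragments $u_1,\dots,u_m$ have size 1 and home 0. For $1\le j\le m$, fragment $v_j$ has size $m$ and home $j$. Schedule $(i,j)$ sends all of $u_i$ and $v_j$ to a join, whose result has volume 0.

A phase has $m^2$ queries. The first offers all these schedules, and each later one offers those that the algorithm has not yet used in the phase. Every schedule is thus used once.

Call $j$ *stationary* if all joins $(i,j)$ are executed at site $j$. The trace of every $u_i$ contains site 0 and all stationary sites. If $j$ is not stationary, the trace of $v_j$ contains a link. Each $j$ thus accounts for cost at least $m$, and the phase costs at least $m^2$.

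The last schedule $(i,j)$ is offered by every query of the phase. A strategy that copies $u_i$ to $j$ for the duration of the queries pays 1. The phase can be repeated indefinitely. □

THEOREM 7. *For all $p\ge1$ and $k\ge16$ there are a network with $k$ sites and a finite set of fragments on which every randomized algorithm for queries with $p$ schedules has ratio at least $p(\lfloor\log_4k\rfloor-1)/8$.*

PROOF. The construction, which uses a very large number of fragments, is given in the Appendix. □

## 8. ALLOCATION MANAGEMENT FOR A FIXED WORKLOAD

We return to the setting of [1]. A finite set of transactions is given, with their frequencies multiplied into their volumes, and one allocation is to be chosen for all of them. There are no homes and no copying costs.

### 8.1 Decentralized Allocation

Let $W_v(H)$ be the total volume of the updates of $v$ issued in side $H$ of the tree. Start from the counter system $s^0_v(H)=W_v(H)-W_v(\bar H)$. The users present their queries one at a time, in any order. For each query one step is performed, and the allocation is the resulting $C(s)$.

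The counters and copies are shared, but no user needs to know another user's queries. Since cores only grow, no copy is withdrawn and no earlier execution has to be changed.

THEOREM 8. *With $\kappa$-steps, $\kappa\ge1$, this procedure is within a factor $\kappa+1$ of the best allocation on a tree. For queries with at most $p$ schedules the factor is therefore $2p+1$ on trees, $4p+2$ on uniform networks, and $O(p\log k)$ in expectation on all networks.*

PROOF. Fix a fragment $v$ and a link $e$. Name the sides so that $\sigma=s^0_v(H)\ge0$, and put $w=W_v(\bar H)$. Let $L$ be the sum of $\ell_ew$ over all fragments and links.

Under any allocation $B$, the updates of $v$ put load at least $w$ on $e$, and at least $w+\sigma$ if $B_v$ meets $\bar H$. The updates therefore cost at least $L+\Psi(s^0,B)$. Summing (c) over the queries shows that the total cost of $B$ is at least $L+\Delta$, where $\Delta$ is the sum of the numbers $\delta$.

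Under the final cores, the updates of $v$ put load $w$ on $e$ if the counter is still positive. Otherwise they put load $2w+\sigma$ on $e$, and the counter has moved by $\sigma$. By (a) and (b), the total cost is at most $2L+\kappa\Delta+\Delta\le(\kappa+1)(L+\Delta)$. Other networks are treated as in Corollary 1. □

For listed schedules and integer data the procedure can be run in polynomial time. A balanced flow is the solution of a convex quadratic program. To keep the numbers short, round the counters toward 0 to multiples of a small $\eta$ after each query. This is a further contraction, so (a) and (c) survive. An $\eta$ with polynomially many bits adds less than 1 to the final bound, which compares integers.

### 8.2 Centralized Allocation

An administrator who sees the whole workload cannot, in polynomial time, guarantee much more. The second part of the next theorem shows that replication is essential.

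THEOREM 9. *Consider a fixed workload on two sites.*

*(i) For every $p\ge3$ and $\varepsilon>0$, it is NP-hard to approximate the least cost within $p-1-\varepsilon$ when queries have $p$ schedules.*

*(ii) If replication is forbidden, it is NP-hard to decide whether the least cost is 0, already for $p=3$.*

PROOF. Call the sites 0 and 1, and let the link have length 1.

(i) Vertex cover in $p$-uniform hypergraphs is NP-hard to approximate within $p-1-\varepsilon$ [7]. Make each vertex a fragment with one update of volume 1 from site 0. Make each hyperedge a query at site 1, with a schedule for each of its vertices that sends one unit from that fragment to the user. If $S$ is the set of fragments with a copy at site 1, the cost is $|S|$ plus the number of hyperedges missed by $S$. A cover thus gives an allocation whose cost is its size, and an allocation gives a cover no larger than its cost.

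(ii) Take a formula in 3-CNF. Create a fragment for each variable, and two fragments $a_0,a_1$, where $a_i$ is updated from site $i$. Each clause is a query with one schedule per literal. That schedule sends one unit from a scan of the variable to a scan of $a_i$, where $i$ is the value that makes the literal true. Cost 0 forces $a_i$ to be stored at site $i$. It is then attained exactly when the sites of the variables form a satisfying assignment. □

Part (ii) also explains our assumption about updates. If changes could originate at a copy of the fragment itself, a large volume of them would rule out replication while costing nothing for a single copy.

## SUMMARY

Online algorithms have been given for allocating replicated fragments and operations when only transmission is charged and updates originate with users. With $p$ schedules per query, the best deterministic ratio on trees is exactly $4p+1$, and the best randomized ratio on arbitrary networks is $\Theta(p\log k)$ in the worst case. With an arbitrary optimizer and $d$ fragments per query, the worst-case deterministic ratio on trees and uniform networks is $\Theta(d^2)$. The same steps give decentralized approximation algorithms for a fixed workload.

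It remains open whether $O(p\log k)$ can be achieved deterministically online, and whether the factor $\log k$ is needed when the whole workload is known. Storage limits, stored intermediate results, and response time are not covered by our analysis.

## APPENDIX: Proof of Theorem 7

We describe a random phase and compare the expected cost of an algorithm, with its own random choices fixed, to the cost of an offline strategy. Repeating the phase independently removes any additive constant.

*The network.* Let $h=\lfloor\log_4k\rfloor$. The graph $G_0$ is one link of length 1, one end of which is the *root*. The graph $G_i$ arises from $G_{i-1}$ by replacing every link by two parallel paths, each with two links of length $2^{-i}$. The network is $G_h$, which has at most $4^h$ sites, with leaves added at the root to bring the number to $k$. Each link of $G_i$ develops into a *region* of $G_h$. A region is attached to the rest only at its two ends, which are at distance $2^{-i}$ within it.

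Let $P_0=G_0$. Obtain the path $P_i$ in $G_i$ by choosing, independently and uniformly, one of the two replacements of every link of $P_{i-1}$. Let $Z_i$ be its $2^{i-1}$ new sites, and let $R_i$ be the set of network links in the regions of its links. The path $P_h$ has length 1 and passes through every $Z_i$.

*The transactions.* Put $g=16p^2$ and $m=g^{p(h-1)}$. The fragments are the $n=p^m$ vectors in $\mathbb Z_p^m$. All have size 1, and their home is the root. A set $S$ of coordinates initially contains all $m$ of them. A *line* for $S$ is a tuple of fragments $(x^0,\dots,x^{p-1})$ with $x^a_c=x^0_c+a$ for all $a\in\mathbb Z_p$ and $c\in S$. The coordinates outside $S$ are unrestricted.

After its opening updates, the phase has stages $i=1,\dots,h-1$, each of $p$ rounds. In a round, $S$ is divided into $g$ equal blocks and replaced by one of them, chosen uniformly. Then one query is issued at each $z\in Z_i$ for each line for $S$. Its schedule number $a$ sends one unit from a scan of $x^a$ to the user.

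*The offline cost.* Let $c$ be the coordinate that remains in $S$ at the end. Every line of every round contains a fragment with $x_c=0$. Copying these $n/p$ fragments along $P_h$ after the updates makes all queries free. The copies are deleted at the end of the phase, so the phase costs $n/p$.

*One round.* Fix $z\in Z_i$ and condition on everything before a round of stage $i$. Let $Q$ be the set of fragments whose trace does not contain $z$, and put $\mu=|Q|/n$. For a uniformly random vector $x$ and each of the blocks $S_1,\dots,S_g$, define

$$\phi_j(x)=\Pr[x\in Q\mid x_{S_j}]-\mu .$$

These functions have mean 0 and depend on disjoint sets of coordinates, so they are orthogonal. Also $\langle 1_Q-\mu,\phi_j\rangle=\|\phi_j\|_2^2$. Bessel's inequality gives $\sum_j\|\phi_j\|_2^2\le\mu(1-\mu)\le1/4$. Hence the average of $\|\phi_j\|_1$ over $j$ is at most $1/(2\sqrt g)=1/(8p)$.

Suppose that block $S_j$ is chosen. Let $Q'\subseteq Q$ be the fragments whose trace still misses $z$ after the round, and let $Y$ be the projection of $Q'$ onto $S_j$. Every query brings one of its fragments to $z$, so $Q'$ contains no line. Thus $Y$ omits a point from every coset of the subgroup generated by $(1,\dots,1)$, and its density is at most $1-1/p$. Therefore

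$$|Q'|/n\le \mathbb E\big[(\mu+\phi_j(x))\,1_Y(x_{S_j})\big]\le(1-1/p)\mu+\|\phi_j\|_1 .$$

After the $p$ rounds of the stage, the expected fraction of traces that miss $z$ is at most $(1-1/p)^p+1/8<1/2$.

*The online cost.* A trace that contains $z\in Z_i$ connects $z$ to the root. It therefore has length at least $2^{-i}$ in the regions of the two links of $P_i$ at $z$. For different $z$ these regions share no link. At the end of stage $i$, the expected total length of the traces within $R_i$ is thus at least

$$2^{i-1}\cdot\frac n2\cdot2^{-i}=\frac n4 .$$

Each link of $R_i$ falls outside $R_{i+1}$ with probability $1/2$, independently of all transactions up to this point. So the traces have expected total length at least $n/8$ within $R_i\setminus R_{i+1}$. These sets are disjoint for $i=1,\dots,h-1$, and the expected cost of the phase is at least $n(h-1)/8$. Dividing by $n/p$ gives the stated ratio. □
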